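# A Splicing Proof of the Impossibility Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg showed that no clustering function is scale-invariant, rich, and consistent. In its full form, his theorem says that a scale-invariant, consistent function never has two distinct outputs of which one refines the other. Very short proofs are known when one of the two outputs is a trivial partition. Here we prove the full form in four sentences, by *splicing* the two inputs together. The argument needs no lemma or auxiliary notion, and it also applies to metrics and to points in a Euclidean space of any fixed dimension.

## 1 Introduction

A method for grouping objects by similarity can be judged by how it responds to changes in its input. A change of units should not affect it, and neither should a change that only makes the groups it has found tighter and better separated. Kleinberg [2] discovered that a method meeting these two demands must give up some partitions as possible answers. More precisely, its possible answers form an *antichain*: none is a proper refinement of another. This is the full strength of his impossibility theorem, since he also showed that every nonempty antichain occurs.

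In this paper we give a direct proof of the antichain theorem. Given two inputs with nested outputs, we shrink the first until it lies below the second. We then use the first inside the coarser clusters and the second between them. The spliced input inherits both outputs, so the two are equal.

In what sense is this simpler than what was known? The simplest earlier proof of the full statement that we know is Kleinberg's own. It defines *conforming* distance functions and *forcing* pairs of thresholds, and shows that each output has a forcing pair. It then builds a three-level distance function from six constants, rescales it by a seventh, and checks the resulting inequalities. Splicing replaces all of this with one rescaling and one definition by cases. Our improvement concerns the full statement. The bare incompatibility of the three properties already has a proof with one rescaling and one comparison; in that special case our argument reduces to a known one, and we do not shorten it.

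**Other Proofs.** Ackerman, Ben-David, and Loker [1] showed that the three properties remain incompatible when consistency is weakened to either of its halves, *inner* or *outer* consistency. The textbook of Shalev-Shwartz and Ben-David [5, Chapter 22] gives the following short proof of incompatibility. If some input is clustered into singletons, then every input can be scaled up to dominate it, and so every input is clustered into singletons. Kłopotek and Kłopotek [4] give the mirror-image argument for the one-cluster partition, and separately treat a particular family of nested pairs in Euclidean space. (They also mention a proof of incompatibility by Ambroszkiewicz and Koronacki, which we have not seen.) The two short arguments depend on a trivial partition, for which consistency moves all distances in the same direction. They say nothing about a function that never outputs a trivial partition.

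We borrow the step of scaling one input past another from these arguments, and the plan of forcing two outputs on a single input from Kleinberg. Placing clusters far apart in Euclidean space is also a familiar device; see, for example, [3, Theorem 3]. What we have not found in earlier work is the splice, which makes forcing pairs unnecessary.

## 2 The Impossibility Theorem

We use the setting of [2]. Fix $S=\{1,\dots,n\}$ with $n\ge 2$. A *distance function* $d$ assigns a positive number $d(i,j)=d(j,i)$ to each pair of distinct points, and has $d(i,i)=0$. We write $d\le d'$ if the inequality holds on every pair. A *clustering function* $f$ maps distance functions to partitions of $S$, whose parts are called *clusters*. The two *trivial* partitions are $\{S\}$ and the partition into singletons.

Given a partition $\Gamma$, each pair of points lies either *inside* a cluster or *between* two clusters. We call $d'$ a $\Gamma$-*transformation* of $d$ if $d'\le d$ inside the clusters of $\Gamma$ and $d'\ge d$ between them. The three properties are as follows.

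> SCALE-INVARIANCE. *All positive multiples of a distance function have the same image under $f$.*

> RICHNESS. *Every partition of $S$ is a value of $f$.*

> CONSISTENCY. *Every $f(d)$-transformation $d'$ of $d$ has $f(d')=f(d)$.*

**Theorem 2.1** (Kleinberg) *Scale-Invariance, Richness, and Consistency are incompatible for every $n\ge2$.*

We deduce this from the stronger statement in the next section.

## 3 Antichains by Splicing

A partition $\Gamma_0$ *refines* $\Gamma_1$ if each cluster of $\Gamma_0$ is contained in a cluster of $\Gamma_1$. Equivalently, each pair that lies between clusters of $\Gamma_1$ also lies between clusters of $\Gamma_0$. For $n\ge2$ the two trivial partitions are distinct and one refines the other, so the following result implies Theorem 2.1.

**Theorem 3.1** (Kleinberg) *Let $f$ satisfy Scale-Invariance and Consistency. If $\Gamma_0=f(d_0)$ refines $\Gamma_1=f(d_1)$, then $\Gamma_0=\Gamma_1$.*

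*Proof.* Since $S$ is finite, Scale-Invariance lets us shrink $d_0$ until $d_0\le d_1$. Define

$$
d=\begin{cases} d_0 & \text{inside the clusters of } \Gamma_1,\\ d_1 & \text{between the clusters of } \Gamma_1.\end{cases}
$$

Passing from $d_1$ to $d$ only lowers distances inside clusters of $\Gamma_1$, so Consistency gives $f(d)=\Gamma_1$. Passing from $d_0$ to $d$ only raises distances between clusters of $\Gamma_1$, hence between clusters of $\Gamma_0$, so Consistency gives $f(d)=\Gamma_0$. ∎

Kleinberg remarks that his result persists when $f$ is defined only on metrics, or only on Euclidean distances. Our proof covers these versions as well. Once $d_0\le d_1$, let $d$ be any distance function that equals $d_0$ inside the clusters of $\Gamma_1$ and is *at least* $d_1$ between them. Then $d$ is still a $\Gamma_1$-transformation of $d_1$ and a $\Gamma_0$-transformation of $d_0$. So we need only find such a $d$ in the domain of $f$, and we do so by pulling the clusters apart. Let $M$ be the largest value of $d_1$.

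- *Metrics.* Add $M$ to $d_0$ on every pair between clusters of $\Gamma_1$. The indicator of lying between clusters satisfies the triangle inequality, and therefore so does the sum.

- *Points in $\mathbf R^m$, for any fixed $m\ge1$.* Take points realizing $d_0$, number the clusters of $\Gamma_1$, and translate the $k$th cluster by $2kM$ along the first axis. Distances inside clusters are unchanged. A pair $i,j$ between clusters ends at distance at least $2M-d_0(i,j)\ge M$.

This completes the proof of the theorem in all its forms. The remaining sections explain why the full statement needs more than the known short arguments supply.

## 4 Counting the Uses of Consistency

When $\Gamma_1=\{S\}$, the splice is just $d_0$ and the last sentence of the proof is unnecessary. What remains is the one-cluster argument of [4]. In general our proof, like Kleinberg's, applies Scale-Invariance once and Consistency twice. We now show that for nontrivial partitions neither count can be lowered.

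An *instance* of Consistency is the assertion, for one specified pair $(e,e')$ of distance functions, that $f(e')=f(e)$ if $e'$ is an $f(e)$-transformation of $e$.

**Theorem 4.1** *Let $\Gamma_0\ne\Gamma_1$ be nontrivial partitions, with $\Gamma_0$ refining $\Gamma_1$. There are metrics $d_0,d_1$ for which the conditions $f(d_0)=\Gamma_0$ and $f(d_1)=\Gamma_1$ are*

*(a) compatible with Consistency, and*

*(b) compatible with Scale-Invariance together with any one instance of Consistency.*

*Proof.* For $k=0,1$, let $d_k$ be $1$ inside the clusters of $\Gamma_k$ and $2$ between them.

For (a), we use a single-linkage function from [2]: let $f(d)$ consist of the components of the graph whose edges are the pairs at distance at most $1$. Then $f(d_k)=\Gamma_k$. An $f(d)$-transformation keeps every edge and adds none between components, so $f$ is consistent.

For (b), the hypotheses on the partitions give three pairs of points on which $(d_0,d_1)$ takes the values $(1,1)$, $(2,1)$, and $(2,2)$. In particular, $d_0$ and $d_1$ are not proportional. Let $\alpha,\beta>0$. If $\beta d_1$ were a $\Gamma_0$-transformation of $\alpha d_0$, the first two pairs would give $2\alpha\le\beta\le\alpha$. If $\alpha d_0$ were a $\Gamma_1$-transformation of $\beta d_1$, the last two pairs would give the same inequalities. So neither can happen.

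Now let $f$ equal $\Gamma_k$ on the positive multiples of $d_k$, and equal a fixed partition $\Gamma$ on all other inputs. This function is scale-invariant. Consider the given instance $(e,e')$. If $e$ and $e'$ are multiples of the same $d_k$, its conclusion holds. If one is a multiple of $d_0$ and the other of $d_1$, its premise fails. Otherwise at least one of them is sent to $\Gamma$, and we choose $\Gamma$ so that $f(e)=f(e')$. ∎

## 5 Relaxing Consistency

Following [1], *Inner-Consistency* is Consistency restricted to transformations that fix all distances between clusters, and *Outer-Consistency* is Consistency restricted to those that fix all distances inside clusters. The singleton argument uses only the outer property, and the one-cluster argument uses only the inner one. The splice uses each exactly once, and both are needed.

**Theorem 5.1** *For $n=4$, Theorem 3.1 becomes false if Consistency is replaced by Outer-Consistency alone, or by Inner-Consistency alone.*

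*Proof.* Let $\Gamma_0=\{\{1,2\},\{3\},\{4\}\}$ and $\Gamma_1=\{\{1,2\},\{3,4\}\}$. For $j=2,3$, let $f_j(d)=\Gamma_1$ if $d(3,4)\le d(1,j)$, and let $f_j(d)=\Gamma_0$ otherwise. Both functions are scale-invariant and take both values.

An outer transformation for $\Gamma_1$ fixes $d(1,2)$ and $d(3,4)$. One for $\Gamma_0$ fixes $d(1,2)$ and can only raise $d(3,4)$. Hence $f_2$ satisfies Outer-Consistency.

An inner transformation for $\Gamma_0$ fixes $d(1,3)$ and $d(3,4)$. One for $\Gamma_1$ fixes $d(1,3)$ and can only lower $d(3,4)$. Hence $f_3$ satisfies Inner-Consistency. ∎
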